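# Index Policies Are Worst-Case Optimal for Personalized Assortments on Large-Capacity Convex Supply Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm chooses an assortment for each arriving customer without knowing who will arrive later. Its products draw on shared facilities with convex capacity constraints and convex costs. For substitutable choice models and large capacities, we determine the best competitive ratio that can be guaranteed over all networks built from any given catalog of facilities and products. The catalog must have finitely many facility classes, bounded product data, and nondecreasing costs with zero slope at the origin.

The optimal ratio is the limit of an explicit sequence of convex programs. It is approached by deterministic index policies in which each facility sets its prices from its own sales alone. No algorithm does better, even if it is randomized, centralized, and told the distribution of the arrivals. As an application, we find the exact large-capacity ratio of choice-based network revenue management with at most $L\ge2$ legs per itinerary and fares in $[1,R]$.

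## 1 Introduction

The products shown to an online customer seldom have inventories of their own. An itinerary takes seats on several flights. A computer takes parts from several plants, each of which makes other parts and pays for overtime. A retail order can be filled from several warehouses. In each case, one sale changes what the firm can sell later, and at what cost.

Golrezaei, Nazerzadeh, and Rusmevichientong (2014) settled the large-inventory case in which every product has a separate stock. Their Inventory-Balancing algorithm adjusts each product's revenue according to its remaining inventory and then solves a static assortment problem. Its competitive ratio, $1-1/e$, is the best possible. They closed by asking about other supply chain constraints, shared resources in particular, and suggested an index that depends on all resources at once.

Optimal ratios have since been found for several other back ends, each with its own penalty function and its own hard instance. This leaves a more basic question. Is an index always enough to coordinate a storefront with its supply chain, or do some supply chains need a different kind of algorithm?

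We study this question for an arbitrary *catalog*, which lists the kinds of facilities and products from which a network may be assembled. Our main result is that **for every bounded convex catalog, index policies achieve the optimal worst-case competitive ratio as capacities grow** (Theorem 2). The precise conditions on the catalog and the choice models are in Section 2. The result has three parts.

**Local indices suffice:** each facility posts prices that depend only on its own sales. The storefront subtracts these prices from the revenues and maximizes the expected margin. When each facility is a single resource, its price is a function of its own remaining inventory. An index that looks at all resources cannot improve the worst case.

**One program gives both bounds:** a convex program designs the prices, and its dual produces a matching hard instance. That instance uses only customers who are indifferent among the products they accept. Thus general substitutable choice is no harder than matching, for every catalog.

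**Exact ratios for networks:** we solve the program for itineraries with at most $L\ge 2$ legs and fares in $[1,R]$ (Theorem 3). The optimal bid price is exponential on each of at most three intervals. Of the entries in Table 1, to our knowledge only the first was known.

| | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|
| $R=1$ | 0.462 | 0.364 | 0.311 |
| $R=2$ | 0.337 | 0.273 | 0.243 |
| $R=10$ | 0.214 | 0.186 | 0.171 |

Table 1: Optimal competitive ratios for choice-based network revenue management with large capacities.

Optimality is meant in the same sense as for $1-1/e$: the worst case is taken over networks as well as arrivals. A particular network may admit a better ratio.

### 1.1 Literature Review

Inventory-Balancing descends from algorithms for online matching and Adwords (Karp et al., 1990; Mehta et al., 2007; Buchbinder et al., 2007). Niazadeh and Udwani (2026) survey the area.

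When a sale uses one resource, tight ratios are known for multiple fares (Ball and Queyranne, 2009; Ma and Simchi-Levi, 2020), concave returns (Devanur and Jain, 2012), and cancellations (Ekbatani et al., 2022). Huang and Kim (2019), Tan et al. (2020), and Sang et al. (2026) obtain optimal designs for separable convex costs. Ray et al. (2020) give guarantees for nonseparable costs. The ratio $1-1/e$ extends to polymatroid constraints (Hathcock et al., 2024) and to concave objectives with diminishing returns (Patton, 2025). Banerjee et al. (2026) show that water-filling is minimax optimal for symmetric concave objectives. Our theorem needs none of separability, symmetry, or diminishing returns.

For networks, exponential bid prices give ratios of the right logarithmic order (Awerbuch et al., 1993; Buchbinder and Naor, 2009). With equal fares, the problem is the large-capacity counterpart of online fractional hypergraph matching. There, Tröbst and Udwani (2024) find the asymptotic ratio $(1+o(1))/\ln L$, and Borst et al. (2024) prove the exact ratio $(e-1)/(e+1)$ for $L=2$.

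We use several earlier ideas. Splitting profit into margins and payments is the economic reading of primal-dual analysis (Eden et al., 2021). The closest work in method is that of Devanur and Jain (2012), who obtain a hard instance from the dual of the problem that designs the algorithm. Our instance combines the random dropouts of Karp et al. (1990) with the staggered entry of Gamlath et al. (2019), as Borst et al. (2024) did for two legs. The coupling and the dual function behind Theorem 3 are adapted from risk aggregation (Wang and Wang, 2011; Embrechts and Puccetti, 2006).

**Organization:** Section 2 sets up the model. Section 3 states the algorithm and its optimality. Section 4 treats network revenue management, and Section 5 gives two extensions. The main proofs are in Section 6, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

A *facility class* $k$ has $d_k$ *ports*, which are the kinds of units it can supply. It also has a capacity set $X_k\subseteq[0,1]^{d_k}$ and a cost function $f_k:X_k\to\mathbb R_+$. A facility of class $k$ and size $c$ can supply any vector $b\in cX_k$ over the horizon, at cost $cf_k(b/c)$. We require the following.

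- The set $X_k$ is compact, convex, and downward closed in $\mathbb R_+^{d_k}$, and it contains a strictly positive vector.
- The function $f_k$ is continuous, convex, and nondecreasing, with $f_k(0)=0$ and $f_k(x)=o(\|x\|)$ as $x\to0$. Revenues are thus stated net of constant per-unit costs.

A *product type* is a revenue $r\in[1,R]$ together with a list $(k_l,h_l,a_l)_{l=1}^{\ell}$, where $1\le\ell\le L$ and $a_l\in[1,A]$. A sale takes $a_l$ units from port $h_l$ of a facility of class $k_l$, for each $l$.

A *catalog* $\mathcal C$ consists of finitely many facility classes and any set of product types with common bounds $R$, $A$, and $L$. A *network built from* $\mathcal C$ has finitely many facilities $i$, with classes $k(i)$ and sizes $c_i$, and finitely many products $j$. Each product has a type in $\mathcal C$ and is attached to $\ell$ distinct facilities of the listed classes. We write $c_{\min}=\min_i c_i$.

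**Examples.** One class with $X=[0,1]$ and $f=0$, together with products that use several facilities, gives network revenue management. A convex $f$ adds overtime or overbooking costs. A group of warehouses is one facility whose ports are delivery regions and whose cost is the optimal excess shipping cost. An entire fixed network can also be one facility, with a port for each product. The catalog then describes a firm that runs many copies of that network, such as one for each departure date.

Customers of types $z_1,\dots,z_T$ arrive one at a time. A type $z$ specifies a nonempty family $\mathcal S^z$ of feasible assortments and the probability $\phi^z_j(S)$ of buying $j\in S$ when $S$ is offered. Each customer buys at most one product.

**Assumption 1 (Substitutability).** *If $j\in S'\subseteq S\in\mathcal S^z$, then $\phi_j^z(S')\ge\phi_j^z(S)$. Every subset of a feasible assortment is feasible.*

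An algorithm knows the network and may randomize. It sees each type on arrival and then offers an assortment. It must respect the capacities with probability one. Its profit is its revenue minus the facilities' costs.

The benchmark is the usual fluid relaxation. Choose a distribution $y^t$ on $\mathcal S^{z_t}$ for each $t$, and let
$$q_j=\sum_t\sum_{S\ni j} y^t(S)\,\phi^{z_t}_j(S).$$
Let $b_i(q)$ be the vector of units that the sales $q$ take from facility $i$. Then
$$\mathsf{Primal}=\max\Big\{\sum_j r_jq_j-\sum_i c_if_{k(i)}\big(b_i(q)/c_i\big)\ :\ b_i(q)\in c_iX_{k(i)}\ \text{for all } i\Big\}.$$

**Lemma 1 (Profit Upper Bound).** *The expected sales of any algorithm, even one that knows the sequence of types, are feasible for $\mathsf{Primal}$, and its expected profit is at most $\mathsf{Primal}$. Moreover, there is a constant $\kappa$, depending only on $\mathcal C$, such that every feasible $q$ satisfies $LA\sum_jq_j\le\kappa\cdot\mathsf{Primal}$.*

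The proof is in Appendix A.

**Definition 1 (Competitive Ratio).** *An algorithm is $\alpha$-competitive on a network if its expected profit is at least $\alpha\cdot\mathsf{Primal}$ for every sequence of types satisfying Assumption 1. The optimal ratio $\alpha^*(\mathcal C)$ is the supremum of those $\alpha\le1$ for which, for some $c$, every network built from $\mathcal C$ with $c_{\min}\ge c$ admits an $\alpha$-competitive algorithm.*

## 3 Supply-Balancing Algorithms

A penalty function gives a price for each inventory level. We reverse this description and specify how much a facility releases as its prices rise. The design problem is then convex, even with many ports.

Fix $\epsilon\in(0,1)$ and let $M=\lceil R/\epsilon\rceil+1$. A *word* of class $k$ is a finite sequence of its ports in which no port occurs more than $M$ times. It records an order of price increases: the $m$th occurrence of $h$ raises the price of port $h$ to $\epsilon m$. Let $n_h(w)$ be the number of occurrences of $h$ in $w$. For a nonempty word $v$, let $h(v)$ be its last letter and $m(v)=n_{h(v)}(v)$ its *level*.

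A *supply rule* $u_k$ assigns a quantity $u_k(v)\ge0$ to each nonempty word. With sums over the nonempty prefixes $v$ of $w$, and with $\mathbf e_h$ the $h$th unit vector, define
$$x_k(w)=\sum_{v}u_k(v)\,\mathbf e_{h(v)},\qquad \Pi_k(w)=\sum_v\epsilon\, m(v)\,u_k(v),\qquad g_k(w)=\Pi_k(w)-f_k(x_k(w)).$$
These are the output, receipts, and profit of a facility of unit size. A supply rule must satisfy $x_k(w)\in X_k$ for every $w$.

The program $\mathsf{Design}(\epsilon)$ maximizes $\alpha\in[0,1]$ over supply rules $u=(u_k)$ and numbers $\theta_{k,h,m}\in[0,R]$, $0\le m\le M$, subject to
$$\Big(r-\epsilon\sum_l a_lm_l\Big)^++\sum_l a_l\,\theta_{k_l,h_l,m_l}\ \ge\ \alpha r\qquad\text{for each product type and } \mathbf m\in\{0,\dots,M\}^\ell,\tag{1}$$
$$g_k(w)\ \ge\ \sum_h\theta_{k,h,n_h(w)}\,\zeta_h-\alpha f_k(\zeta)\qquad\text{for each class } k,\ \text{word } w,\ \text{and }\zeta\in X_k.\tag{2}$$

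Since $g_k(w)$ is concave and continuous in $u$, the feasible set is compact and convex. It contains the origin. Let $\alpha_\epsilon$ be the optimal value. The program depends on the catalog, but not on the network or the customers.

We need a rule that releases a positive amount at every step. Choose $\delta_0>0$ so small that, for every class, each $x\in[0,M\delta_0]^{d_k}$ lies in $X_k$ and has $f_k(x)\le\epsilon\|x\|_1$. The constant rule $u\equiv\delta_0$ then has $g_k\ge0$, so it is feasible with $\theta=0$ and $\alpha=0$. Mixing it, with weight $\epsilon$, into an optimal solution gives a feasible solution with
$$\alpha=(1-\epsilon)\alpha_\epsilon\qquad\text{and}\qquad u\ge\delta:=\epsilon\delta_0.\tag{3}$$

The algorithm regards each facility as a circle of cells, each of which follows this rule. A port raises its price by sweeping around the circle. Below, $\{s\}$ is the fractional part of $s$.

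> **SUPPLY-BALANCING WITH RULE $u$**
>
> Facility $i$ keeps a clock $\tau_{ih}$ for each port, initially $0$. It also keeps a word $w_i(\omega)$ for each cell $\omega\in[0,1)$, initially empty. The index of port $h$ is $\epsilon\tau_{ih}$. In period $t$:
>
> 1. For each product $j$, attached to facilities $i_1,\dots,i_\ell$, compute the margin $\mu_j=r_j-\sum_l a_l\,\epsilon\tau_{i_lh_l}$.
> 2. Among the feasible assortments whose products all have positive margins, offer one that maximizes $\sum_{j\in S}\mu_j\phi_j^{z_t}(S)$.
> 3. If the sale takes $a$ units from port $h$ of facility $i$, advance its clock from $\tau$ to the point $\tau'\le\tau+1$ at which
> $$c_i\int_\tau^{\tau'}u_{k(i)}\big(w_i(\{s\})\,h\big)\,ds=a.$$
> Then append $h$ to the words of the cells $\{s\}$, $s\in[\tau,\tau')$.

**Theorem 1 (Competitive Ratio).** *Let $u$ be the rule in (3). On every network built from $\mathcal C$ with $c_{\min}\ge A/\delta$, Supply-Balancing is well defined, respects the capacities, and is $\big(\alpha_\epsilon-(1+3\kappa)\epsilon\big)$-competitive.*

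The proof is in Section 6.1.

### 3.1 The Matching Upper Bound on the Competitive Ratio

Call a customer *indifferent* if she has a set of acceptable products and buys a uniformly random acceptable product from those offered. She buys nothing if none is offered, and any assortment may be shown to her. Such customers satisfy Assumption 1.

**Lemma 2 (Upper Bound on the Competitive Ratio).** *Let $\alpha_\epsilon<\alpha\le1$ and let $c$ be a positive integer. There are a network built from $\mathcal C$ with all sizes equal to $c$, a random sequence of indifferent customers, and a number $P>0$ with two properties. Every realization has $\mathsf{Primal}\ge P$. Every algorithm, even one that knows the distribution of the sequence, has expected profit less than $\alpha P$.*

In this instance, each facility secretly follows a random word, and customers want a port only when its price has just risen. The benchmark uses each port at its last price increase. An online algorithm cannot tell which increase is the last, so on average it behaves like a supply rule.

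**Theorem 2 (Supply-Balancing Achieves the Optimal Competitive Ratio).** *For every catalog $\mathcal C$ and every $\epsilon\in(0,1)$,*
$$\alpha_\epsilon-(1+3\kappa)\epsilon\ \le\ \alpha^*(\mathcal C)\ \le\ \alpha_\epsilon .$$
*Hence $\alpha^*(\mathcal C)=\lim_{\epsilon\to0}\alpha_\epsilon$. For each $\alpha<\alpha^*(\mathcal C)$, a single Supply-Balancing algorithm is $\alpha$-competitive on all networks built from $\mathcal C$ with sufficiently large $c_{\min}$.*

For a class with one port, a word is determined by its length $m$, and we write $u_m$ for the rule. The fraction of capacity used is $\int_0^\tau u_{\lfloor s\rfloor+1}\,ds$, which is strictly increasing in the clock $\tau$. This gives the following.

**Corollary 1.** *If every class has one port, then $\alpha^*(\mathcal C)$ is approached by additive bid prices, each an increasing function of the fraction of its own resource that has been sold.*

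## 4 Network Revenue Management

Let $\mathcal N(L,R)$ be the catalog with a single class, the *leg*, which has one port, $X=[0,1]$, and $f=0$. Its products use one unit of each of at most $L$ legs and have any fare in $[1,R]$. Write $\alpha(L,R)=\alpha^*(\mathcal N(L,R))$.

Define two increasing functions on $[1,\infty)$:
$$\sigma(\beta)=\frac{(1+\beta)^2}{\beta},\qquad H(\beta)=1+\frac1\beta+\ln\big((L-1)\beta\big).$$
Given $\beta_0>1$, let $\beta_1\ge\beta_0$ be the solution of $\sigma(\beta_1)=R\,\sigma(\beta_0)$.

**Theorem 3 (Exact Ratio for Networks).** *Let $R\ge1$.*

*(a) For $L\ge3$, let $\beta_0$ be the unique root in $(1,\infty)$ of $(L-1)\sigma(\beta)=L\,H(\beta)$. Then $\alpha(L,R)=1/H(\beta_1)$.*

*(b) For $L=2$, write $\rho=2\beta_0(1+1/\beta_1)/(\beta_0^2-1)$, and let $\beta_0$ be the unique point in $(1,e]$ with $\ln\beta_1-1=\rho(1-\ln\beta_0)$. Then $\alpha(2,R)=1/(1+\rho)$.*

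*In both cases, an explicit bid-price policy is $\big(\alpha(L,R)-1/c_{\min}\big)$-competitive on every network built from $\mathcal N(L,R)$ with integer capacities.*

The policy and the proof are in Section 6.3. For $L=2$ and $R=1$, we have $\beta_0=\beta_1=e$, which recovers the ratio $(e-1)/(e+1)$ of Borst et al. (2024). For $L\ge3$ and $R=1$, the number $1/\alpha(L,1)$ is the constant that Vovk and Wang (2020) found for merging $L$ p-values by their harmonic mean.

## 5 Extensions

Theorem 2 lets us compare supply chains by comparing their design programs. We give two examples, with proofs in Appendix A.

### 5.1 Flexible Capacity

Upgrades and alternative sources of supply lead to *polymatroid* classes. Such a class has $f_k=0$ and
$$X_k=\Big\{x\ge0:\ \sum_{h\in J}x_h\le\mathrm{rk}_k(J)\text{ for all sets } J \text{ of ports}\Big\}.$$
Here $\mathrm{rk}_k$ is monotone and submodular, $\mathrm{rk}_k(\emptyset)=0$, and $\mathrm{rk}_k(\{h\})\in(0,1]$.

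**Proposition 1.** *Suppose that all classes of $\mathcal C$ are polymatroid classes and all amounts $a_l$ equal $1$. Then $\alpha^*(\mathcal C)\ge\alpha(L,R)$.*

### 5.2 Several Lines of Business

Two supply chains that share no facility still interact when customers substitute between their products. This interaction does not lower the worst-case ratio.

**Proposition 2.** *If $\mathcal C_1$ and $\mathcal C_2$ have no class in common, then $\alpha^*(\mathcal C_1\cup\mathcal C_2)=\min\{\alpha^*(\mathcal C_1),\alpha^*(\mathcal C_2)\}$.*

## 6 Analysis

### 6.1 Proof of Theorem 1

Let $(u,\theta,\alpha)$ be the solution in (3). We omit the class subscript when the facility is clear.

*The update is well defined.* We maintain the invariant
$$n_h(w_i(\omega))=\#\{n\in\mathbb Z_{\ge0}:\ \omega+n<\tau_{ih}\}.\tag{4}$$
A product that is sold has a positive margin, and its amounts are at least $1$. Each clock it uses therefore satisfies $\tau<R/\epsilon$. For $s\in[\tau,\tau+1)$, the word $w_i(\{s\})h$ has level $\lfloor s\rfloor+1\le M$ by (4), so $u$ is defined on it. Since $c_iu\ge c_i\delta\ge A$, there is a unique $\tau'\le\tau+1$ as in Step 3. The update preserves (4).

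*Facilities.* By Step 3, the vector supplied by facility $i$ always equals $c_i\int_0^1x(w_i(\omega))\,d\omega$. It lies in $c_iX$ by convexity. By Jensen's inequality, its cost is at most $c_i\int_0^1f(x(w_i(\omega)))\,d\omega$.

A sale of $a$ units at clock value $\tau$ uses words of level at most $\tau+2$. It therefore raises $c_i\int_0^1\Pi(w_i(\omega))\,d\omega$ by at most $a\epsilon\tau+2a\epsilon$. The revenue of a sale is its margin plus the sum of its terms $a\epsilon\tau$. Let $Q$ be the number of sales and $W$ the sum of their margins. With $w_i$ denoting the final words, we obtain
$$\text{profit}\ \ge\ W+\int_0^1\sum_ic_i\,g(w_i(\omega))\,d\omega-2\epsilon LA\,Q.\tag{5}$$

*Customers.* Let $(y,q)$ be optimal for $\mathsf{Primal}$, and let $\mu^t_j$ be the margin after period $t$. Take any $S\in\mathcal S^{z_t}$ and delete its products with nonpositive margin. By Assumption 1, the result is feasible, and no remaining purchase probability falls. Given the past, the expected margin earned in period $t$ is thus at least $\sum_{j\in S}\phi_j^{z_t}(S)(\mu_j^{t-1})^+$. Average over $S\sim y^t$ and sum over $t$. Since margins never increase,
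$$\mathbb E[W]\ \ge\ \mathbb E\Big[\sum_jq_j(\mu_j^T)^+\Big].\tag{6}$$

*Combining the two.* Fix a sample path and a cell $\omega$, and put $m_{ih}=n_h(w_i(\omega))$. By (4), $\tau_{ih}\le m_{ih}+1$. Constraint (1) then gives
$$\sum_jq_j(\mu_j^T)^+\ \ge\ \alpha\sum_jr_jq_j-\sum_{i,h}b_{ih}(q)\,\theta_{k(i),h,m_{ih}}-\epsilon LA\sum_jq_j .$$
Constraint (2), with $\zeta=b_i(q)/c_i$, gives
$$\sum_ic_i\,g(w_i(\omega))\ \ge\ \sum_{i,h}b_{ih}(q)\,\theta_{k(i),h,m_{ih}}-\alpha\sum_ic_if\big(b_i(q)/c_i\big).$$
The $\theta$ terms cancel when these are added. Integrate over $\omega$, take expectations, and apply (5) and (6):
$$\mathbb E[\text{profit}]\ \ge\ \alpha\cdot\mathsf{Primal}-\epsilon LA\sum_jq_j-2\epsilon LA\,\mathbb E[Q]\ \ge\ (\alpha-3\kappa\epsilon)\,\mathsf{Primal}.$$
The last step applies Lemma 1 both to $q$ and to the algorithm's expected sales. Since $\alpha\ge\alpha_\epsilon-\epsilon$, the theorem follows. $\square$

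### 6.2 Proof of Theorem 2

Theorem 1 gives the lower bound. By Lemma 2, for each $\alpha\in(\alpha_\epsilon,1]$ there are networks with arbitrarily large sizes on which every algorithm earns less than $\alpha\cdot\mathsf{Primal}$ on some sequence. This gives the upper bound. The final claim follows from Theorem 1 by taking $(1+3\kappa)\epsilon<\alpha^*(\mathcal C)-\alpha$. $\square$

#### 6.2.1 Proof of Lemma 2

A *request* $e$ is a product type together with a vector $\mathbf m$ of levels, as in (1). Its revenue is $r_e$, and its surplus is $s_e=(r_e-\epsilon\sum_la_lm_l)^+$. A *label* is a triple $\lambda=(k,w,\zeta)$, as in (2). A *market* is a triple $(k,h,m)$.

Given weights $\gamma_e$ on requests and $\nu_\lambda$ on labels, define
$$\mathrm{Dem}(k,h,m)=\sum_e\gamma_e\sum_{l:\,(k_l,h_l,m_l)=(k,h,m)}a_l,\qquad \mathrm{Sup}(k,h,m)=\sum_{\lambda=(k,w,\zeta):\ n_h(w)=m}\nu_\lambda\zeta_h .$$
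The next lemma is proved in Appendix A.

**Lemma 3.** *If $\alpha_\epsilon<\alpha\le1$, there are finitely supported weights $\gamma,\nu\ge0$ such that $\mathrm{Dem}\le\mathrm{Sup}$ in every market and $0\le B<\alpha V$, where*
$$B=\sum_e\gamma_es_e+\max_u\sum_\lambda\nu_\lambda\, g_k(w),\qquad V=\sum_e\gamma_er_e-\sum_\lambda\nu_\lambda f_k(\zeta).$$

From now on, only requests and labels of positive weight are considered. Let $D$ be the largest length of their words. Take large integers $K$ and $N>D$, and put $N_\lambda=\lceil K\nu_\lambda\rceil$. We may assume that $N_\lambda\ge L$.

*The network.* There are $N$ cohorts of facilities of size $c$. In each cohort, the number of facilities of class $k$ is the sum of $N_\lambda$ over the labels of that class. There is a product for each product type that occurs in a request and each tuple of distinct facilities of the required classes.

*The arrivals.* Within each cohort and class, assign the labels to the facilities uniformly at random, using label $\lambda$ exactly $N_\lambda$ times. These assignments are independent and hidden from the algorithm.

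There are $N$ rounds. In round $n$, cohort $n'\le n$ has age $n-n'$. A facility with word $w$ *exposes* ports as follows.

- At age $0$, it exposes every port at level $0$.
- At age $s$ with $1\le s\le|w|$, it exposes port $h(v)$ at level $m(v)$, where $v$ is the prefix of $w$ of length $s$.
- In all other rounds, it exposes nothing.

In each round, $c\lceil K\gamma_e\rceil$ indifferent customers arrive for each request $e$, in a fixed order. They accept exactly those products of the type of $e$ whose $l$th facility currently exposes port $h_l$ at level $m_l$, for every $l$.

*The benchmark.* In each round $n>D$, all ages $0,\dots,D$ are present. In such a round, we serve a mass $cK\gamma_e$ of the customers of each request $e$ by offering a single random product, chosen as follows.

For each position $l$, draw a label $(k_l,w,\zeta)$ with $n_{h_l}(w)=m_l$, with probability $\nu_\lambda\zeta_{h_l}/\mathrm{Sup}(k_l,h_l,m_l)$. In exactly one cohort, the facilities with this label now expose $h_l$ at level $m_l$. The age of that cohort is the position of the last $h_l$ in $w$, or $0$ if there is none. Choose uniformly among the tuples of distinct facilities with the selected labels and cohorts. Such tuples exist because $N_\lambda\ge L$.

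Since $\mathrm{Dem}\le\mathrm{Sup}$, label $\lambda$ receives a load of at most $cK\nu_\lambda\zeta_h$ on port $h$ in each round. By symmetry, this load is spread evenly over $N_\lambda$ facilities. A given port of a given facility is used in at most one round. So a facility with label $\lambda$ supplies at most $c(K\nu_\lambda/N_\lambda)\zeta$. This is feasible, and by monotonicity and convexity it costs at most $c(K\nu_\lambda/N_\lambda)f_k(\zeta)$. Every realization therefore satisfies
$$\mathsf{Primal}\ \ge\ P:=cKN\Big(V-\frac DN\sum_e\gamma_er_e\Big).\tag{7}$$

*An arbitrary algorithm.* A sale to a customer of request $e$ earns at most $s_e+\epsilon\sum_la_lm_l$. Credit $s_e$ to the customer and $\epsilon a_lm_l$ to the $l$th facility. The customers' credits total at most $cN\sum_e\lceil K\gamma_e\rceil s_e$.

Fix a facility $i$ of class $k$. Let $c\,\xi_s$ be the number of units taken from it at age $s\ge1$, with $\xi_s=0$ if that age is not reached. Let $v_s$ be the prefix of length $s$ of its word $w$. Units taken at age $0$ earn no credit, and ignoring them does not raise the cost. Hence $\sum_s\xi_s\mathbf e_{h(v_s)}\in X_k$, and the facility's credit minus its cost is at most $cY_i$, where
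$$Y_i=\sum_{s=1}^{|w|}\epsilon\, m(v_s)\,\xi_s-f_k\Big(\sum_{s=1}^{|w|}\xi_s\mathbf e_{h(v_s)}\Big).$$

Consider the round in which $i$ has age $s$. Condition on the word of every facility truncated to its current age, and on the random bits of the algorithm and the customers. This information determines all arrivals and sales through that round, and so it determines $\xi_s$. Given this information, the labels are still uniformly permuted among the facilities with the same cohort, class, and truncated word. The conditional law of the label of $i$ thus depends only on its own truncated word. Consequently, given that the word of $i$ starts with a word $v$ of length $s$, its label is independent of $\xi_s$.

Define
$$u^i(v)=\mathbb E\big[\xi_{|v|}\ \big|\ \text{the word of } i\text{ starts with }v\big],$$
and set $u^i(v)=0$ if this event has probability zero. By the independence just shown, for each label $\lambda=(k,w,\zeta)$ the output of $u^i$ is
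$$x_k(w)=\mathbb E\Big[\sum_s\xi_s\mathbf e_{h(v_s)}\ \Big|\ \lambda\Big]\in X_k .$$
The output at any other word is dominated by one of these vectors, so $u^i$ is a supply rule. By Jensen's inequality, $\mathbb E[Y_i\mid\lambda]$ is at most $g_k(w)$ evaluated at $u^i$.

Average over the label of $i$ and sum over all facilities. The algorithm's expected profit is at most
$$cN\Big(\sum_e\lceil K\gamma_e\rceil s_e+\max_u\sum_\lambda N_\lambda\,g_k(w)\Big)\ \le\ cN(KB+C).\tag{8}$$
Here $C$ does not depend on $K$, $N$, or $c$, because the supports are finite and $g_k$ is bounded. Since $0\le B<\alpha V$, comparing (7) and (8) for large $K$ and $N$ proves the lemma. $\square$

The solution behind (7) offers single products that are bought with certainty. Rounding its sales down loses an amount bounded independently of $c$. Hence $\alpha^*(\mathcal C)$ is unchanged if $\mathsf{Primal}$ is replaced by the best policy that knows the sequence of types.

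### 6.3 Proof of Theorem 3

Let $\alpha$ denote the value claimed in the theorem.

*The parameters.* For $L\ge3$, the function $(L-1)\sigma-LH$ has derivative $(\beta-1)((L-1)\beta-1)/\beta^2$, which is positive on $(1,\infty)$. It tends to infinity. At $\beta=1$ it equals $2(L-2)-L\ln(L-1)$, which is negative because $\ln x>2(x-1)/(x+1)$ for $x>1$. So $\beta_0$ exists and is unique.

We also have $(L-1)\beta_0\ge e$. This is immediate for $L\ge4$. For $L=3$, it holds because the function equals $e-2-2/e<0$ at $\beta=e/2$.

For $L=2$, the left side of the equation in (b) increases with $\beta_0$, is bounded on $(1,e]$, and is nonnegative at $e$. The right side decreases from infinity to $0$. So again there is a unique root.

Put $\sigma_0=\sigma(\beta_0)$ and
$$\pi^+(\beta)=\frac{1+\beta}{\sigma_0},\qquad \pi^-(\beta)=\frac{1+1/\beta}{(L-1)\sigma_0}.$$
Then $\pi^++(L-1)\pi^-=\sigma/\sigma_0$. Define
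$$\pi_0=\pi^-(\beta_1),\quad \pi_1=\pi^-(\beta_0),\quad \pi_2=\pi^+(\beta_0),\quad \pi_3=\pi^+(\beta_1),\quad \rho=\frac{\pi_0}{1/L-\pi_1}.$$
For $L=2$, this $\rho$ agrees with the one in (b). We have $\pi_0\le\pi_1<1/L<\pi_2\le\pi_3$, together with $\pi_2+(L-1)\pi_1=1$ and $\pi_3+(L-1)\pi_0=R$. We claim that
$$\alpha\Big(\ln\frac{\pi_3}{\pi_0}+\rho\ln\frac{\pi_2}{\pi_1}\Big)=1\qquad\text{and}\qquad\alpha(1+\rho)\le1.\tag{9}$$

Note that $\pi_3/\pi_0=(L-1)\beta_1$ and $\pi_2/\pi_1=(L-1)\beta_0$. For $L=2$, both claims follow from (b), the second with equality.

For $L\ge3$, we have $\pi_1\pi_2=1/((L-1)\sigma_0)$ and $H(\beta_0)=1/\pi_2+\ln(\pi_2/\pi_1)$. The equation for $\beta_0$ reads $H(\beta_0)=1/(L\pi_1\pi_2)$. Therefore
$$\ln\frac{\pi_2}{\pi_1}=\frac{1/L-\pi_1}{\pi_1\pi_2}=(1-L\pi_1)H(\beta_0)=\frac1L\Big(\frac1{\pi_1}-\frac1{\pi_2}\Big).\tag{10}$$
It follows that $\rho\ln(\pi_2/\pi_1)=\pi_0/(\pi_1\pi_2)=1+1/\beta_1$, which gives the first claim. For the second, $\pi_0\le\pi_1$ implies $1+\rho\le1/(1-L\pi_1)$, and $\alpha\le1/H(\beta_0)$. By (10), $\alpha(1+\rho)\le1/\ln((L-1)\beta_0)\le1$.

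*A pointwise inequality.* Define the continuous function
$$\Phi(\pi)=\begin{cases}0,&\pi\le\pi_0,\\ \alpha(\pi-\pi_0),&\pi_0\le\pi\le\pi_1,\\ \alpha\pi+\alpha\rho(\pi-1/L),&\pi_1\le\pi\le\pi_2,\\ \alpha\big(\pi+(L-1)\pi_0\big),&\pi_2\le\pi\le\pi_3,\\ \alpha R,&\pi\ge\pi_3.\end{cases}$$
Integration by parts and (9) give
$$\int_0^\infty\frac{\Phi(\pi)}{\pi^2}\,d\pi=\int_{\pi_0}^{\pi_3}\frac{\Phi'(\pi)}{\pi}\,d\pi=1.\tag{11}$$

Let $r\in[1,R]$ and $\ell\le L$, and let $p_1,\dots,p_\ell\in[\pi_0,\pi_3]$ have sum $s$. We claim that
$$(r-s)^++\sum_l\Phi(p_l)\ \ge\ \alpha r.\tag{12}$$
On $[\pi_0,\pi_3]$ we have $\Phi(\pi)\ge\alpha(\pi-\pi_0)$. So if some $p_l\ge\pi_2$, then $\sum_l\Phi(p_l)\ge\alpha s$, and (12) follows from $\alpha\le1$. Otherwise $\Phi(p_l)\ge\alpha p_l+\alpha\rho(p_l-1/L)$ for every $l$. Since $\ell/L\le1\le r$, (9) then gives
$$\sum_l\Phi(p_l)\ \ge\ \alpha r+\alpha(1+\rho)(s-r)\ \ge\ \alpha r-(r-s)^+ .$$

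*The policy.* Let $p:[0,1]\to[\pi_0,\pi_3]$ be the inverse of $\pi\mapsto\int_{\pi_0}^\pi\Phi'(s)\,ds/s$. Then $\int_0^xp=\Phi(p(x))$. Also, $\ln p$ is piecewise linear, with at most three pieces and slope at most $1/\alpha$.

A leg with a fraction $x<1$ of its seats sold has bid price $p(x)$. A sold-out leg has an infinite bid price. Margins are fares minus bid prices, and assortments are chosen as in Step 2.

If leg $i$ ends with fraction $x_i$ sold, the bid prices of its sold seats total
$$\sum_{n=0}^{c_ix_i-1}p(n/c_i)\ \ge\ e^{-1/(\alpha c_i)}\,c_i\,\Phi(p(x_i)).$$
Margins never increase, so (6) holds. Since $c_i\ge\sum_{j\text{ uses }i}q_j$, the expected revenue is at least
$$e^{-1/(\alpha c_{\min})}\ \mathbb E\Big[\sum_jq_j\Big((\mu_j^T)^++\sum_{i\text{ used by }j}\Phi(p(x_i))\Big)\Big].$$
The factor multiplying $q_j$ is at least $\alpha r_j$. This follows from (12) if no leg of $j$ is sold out, and from $\Phi(p(1))=\alpha R$ otherwise. The competitive ratio is therefore at least $\alpha e^{-1/(\alpha c_{\min})}\ge\alpha-1/c_{\min}$.

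*The upper bound.* By Theorem 2, it suffices to bound $\alpha_\epsilon$. We use the following result of Wang and Wang (2011). If a distribution has a monotone density on $[a,b]$ and its mean lies in $[a+(b-a)/L,\ b-(b-a)/L]$, then there are $L$ random variables with this distribution whose sum is constant.

We build a finite measure $\Gamma$ on tuples $(r,p_1,\dots,p_L)$ from two parts, again writing $s=\sum_lp_l$.

- *Outer part.* Give $\beta\ge\beta_0$ the measure $\sigma_0(1+\beta)^{-2}d\beta$. Take one price equal to $\pi^+(\beta)$ and the other $L-1$ equal to $\pi^-(\beta)$. Then $s=\sigma(\beta)/\sigma_0\ge1$. Set $r=\min\{s,R\}$.
- *Inner part.* Here $r=1$ and all prices lie in $[\pi_1,\pi_2]$. For $L=2$, use the same measure and prices for $\beta\in[1,\beta_0)$, so that $s\le1$. For $L\ge3$, (10) shows that the density proportional to $\pi^{-2}$ on $[\pi_1,\pi_2]$ has mean $1/L=\pi_1+(\pi_2-\pi_1)/L$. Couple $L$ such variables so that $s=1$, and give this law total mass $(1/\pi_1-1/\pi_2)/L$.

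The derivatives of $1/\pi^+$ and $1/\pi^-$ are $-\sigma_0(1+\beta)^{-2}$ and $(L-1)\sigma_0(1+\beta)^{-2}$. Hence the $L$ price marginals of $\Gamma$ add up to the measure $d\pi/\pi^2$ on $\big(1/((L-1)\sigma_0),\infty\big)$. This interval contains $[\pi_0,\infty)$.

The two sides of (12) are equal $\Gamma$-almost everywhere:

- For $\beta_0\le\beta\le\beta_1$, we have $r=s$ and $\sum_l\Phi(p_l)=\alpha s$.
- For $\beta>\beta_1$, we have $r=R\le s$ and $\sum_l\Phi(p_l)=\alpha R$.
- On the inner part, the left side is $\alpha+(1-s)(1-\alpha(1+\rho))$, and one of the two factors is zero.

Integrating and using (11), we get
$$\alpha\int r\,d\Gamma=\int(r-s)^+d\Gamma+1.\tag{13}$$

Now let $(u,\theta,\alpha_\epsilon)$ be optimal for $\mathsf{Design}(\epsilon)$. The capacity constraint gives $\sum_nu_n\le1$. Constraint (2) with $\zeta=1$ gives $\theta_m\le\sum_{n\le m}\epsilon n\,u_n$. With $m(\pi)=\min\{\lfloor\pi/\epsilon\rfloor,M\}$, it follows that
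$$\int\sum_l\theta_{m(p_l)}\,d\Gamma\ \le\ \sum_{n=1}^M\epsilon n\,u_n\int_{\epsilon n}^\infty\frac{d\pi}{\pi^2}\ \le\ 1 .$$
Since $\epsilon M\ge R$, we also have $\big(r-\epsilon\sum_lm(p_l)\big)^+\le(r-s)^++\epsilon L$. Integrate (1) against $\Gamma$, and use (13) and $r\ge1$:
$$\alpha_\epsilon\int r\,d\Gamma\ \le\ \int(r-s)^+d\Gamma+1+\epsilon L\int d\Gamma\ \le\ (\alpha+\epsilon L)\int r\,d\Gamma .$$
Letting $\epsilon\to0$ gives $\alpha(L,R)\le\alpha$. $\square$

### 6.4 The Complexity of Supply-Balancing

Each customer requires one static assortment problem, as in Inventory-Balancing. The words of a facility are piecewise constant in $\omega$, and each sale adds at most one breakpoint. Step 3 is therefore a finite, local computation.

The design program is solved once per catalog. A class with one port contributes $O(R/\epsilon)$ variables. With several ports, the number of words is exponential in $d_kR/\epsilon$, and we do not claim an efficient way to find the optimal rule.

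## 7 Conclusion and Future Work

For bounded convex catalogs, substitutable choice, and large capacities, prices carry all the information that a storefront needs from its supply chain to achieve the best worst-case ratio. Finding that ratio becomes a convex optimization problem, and any bound on its value is also an impossibility result for all algorithms.

Three questions remain open. First, for a facility with several ports, our index depends on the order of past sales, and we do not know whether total sales would suffice. Second, the theorem does not give the best ratio for one fixed network. Third, it does not cover small capacities, where the randomness of individual purchases matters.

## A Proofs

**Proof of Lemma 1:** Let $y^t(S)$ be the probability that the algorithm offers $S$ in period $t$. The resulting $q$ is its vector of expected sales. This vector is feasible because each $X_k$ is convex. By Jensen's inequality, the expected cost is at least the cost of $q$, which proves the first claim.

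Choose $\eta\in(0,1]$ so that $f_k(x)\le\|x\|_1/(2LA)$ for every $k$ and every $x\in X_k$ with $\|x\|_\infty\le\eta$. If $q$ is feasible, so is $\eta q$, by mixing with the empty assortment. Its revenue is at least $\eta\sum_jq_j$. It uses at most $\eta LA\sum_jq_j$ units, so its cost is at most $\frac\eta2\sum_jq_j$. Thus $\mathsf{Primal}\ge\frac\eta2\sum_jq_j$, and we may take $\kappa=2LA/\eta$. $\square$

**Proof of Lemma 3:** With $\alpha$ fixed, each constraint in (1) and (2) says that a continuous concave function of $(u,\theta)$ is nonnegative. The pairs $(u,\theta)$ form a compact convex set, and none satisfies all the constraints. By compactness, some finite subfamily is already infeasible. By the minimax theorem, a convex combination of its functions is negative everywhere.

Call the weights of this combination $\gamma$ and $\nu$. For all $u$ and $\theta$,
$$\sum_e\gamma_es_e+\sum_\lambda\nu_\lambda g_k(w)+\sum_{k,h,m}\theta_{k,h,m}\big(\mathrm{Dem}(k,h,m)-\mathrm{Sup}(k,h,m)\big)<\alpha V .$$
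Maximizing over $u$ and $\theta$ gives $B+RE<\alpha V$, where $E=\sum_{k,h,m}(\mathrm{Dem}-\mathrm{Sup})^+$.

Go through the markets one at a time. Whenever demand exceeds supply, lower the weights of requests that use the market until the two are equal. No demand ever rises. Since $a_l\ge1$, the total weight removed is at most $E$. So $B$ does not rise and $\alpha V$ falls by at most $RE$, which leaves $B<\alpha V$. Finally, the rule $u=0$ shows that $B\ge0$. $\square$

**Proof of Proposition 1:** Let $(u_m,\theta_m,\alpha)$ be feasible for the design program of $\mathcal N(L,R)$. Set $\theta_{k,h,m}=\theta_m$, so that (1) holds for $\mathcal C$. For a word $w$, let $J_m(w)=\{h:n_h(w)\ge m\}$, and define
$$u_k(wh)=u_m\big[\mathrm{rk}_k(J_m(wh))-\mathrm{rk}_k(J_m(w))\big],\qquad m=n_h(wh).$$

Then $x_k(w)=\sum_mu_mx^{(m)}$. Here $x^{(m)}$ lists the marginal ranks of the ports of $J_m(w)$, in the order in which they reached level $m$, and is zero elsewhere. Submodularity gives $x^{(m)}\in X_k$. Since $\sum_mu_m\le1$, we have $x_k(w)\in X_k$. For every $\zeta\in X_k$,
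$$g_k(w)=\sum_m\epsilon m\,u_m\,\mathrm{rk}_k(J_m(w))\ \ge\ \sum_h\zeta_h\sum_{m\le n_h(w)}\epsilon m\,u_m\ \ge\ \sum_h\zeta_h\,\theta_{n_h(w)},$$
which is (2). The claim follows from Theorem 2. $\square$

**Proof of Proposition 2:** Use common bounds $R$, $A$, and $L$. The design programs of the two catalogs share only the variable $\alpha$. Each feasible set is convex and contains the origin, so each program admits every $\alpha$ between $0$ and its optimum. The program for the union therefore has the smaller of the two optimal values. Apply Theorem 2 and let $\epsilon\to0$. $\square$
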